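# Answering Hyperplane Queries with Sorted Projections: A Short Proof of Sub-Linear Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Jain, Vijayanarasimhan and Grauman showed that a database point approximately nearest to a query hyperplane can be found in sub-linear time. They gave two hashing schemes: one is cheap to evaluate, and the other reaches a better exponent by working in dimension $d^2$. We obtain both search guarantees from one argument in the original $d$ dimensions. The data are sorted along Gaussian directions $u$, and a query with normal $w$ ranks the entries by $u^Tx-|u^Tw|$. Because $x-w$ and $x+w$ are perpendicular, the analysis reduces to estimating the Gaussian measure of a planar quadrant. The resulting exponent is strictly smaller than both original ones.

## 1 Introduction

Margin-based active learning repeatedly asks which unlabeled point lies closest to a separating hyperplane. For unit vectors, this means finding the point most nearly perpendicular to the hyperplane's normal. The main result of Jain, Vijayanarasimhan and Grauman [1] is that an approximate answer among $N$ points can be found in time proportional to $N^\rho$, for an explicit $\rho<1$.

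Their route to the stronger of their two exponents has four stages. Vectors are lifted to rank-one matrices, the collision probability of a sign hash is computed on the lifted vectors, hashes are concatenated into long keys, and collisions are counted across many tables. A further sampling lemma addresses the cost of the lifting.

We replace the first three stages by one elementary estimate, which rests on the fact that the diagonals of a rhombus are perpendicular. A short counting argument then gives the search guarantee. Our data structure differs from those of [1], and the proof uses none of that paper's claims.

## 2 Related Work

**Hyperplane hashing.** H-Hash and EH-Hash [1] build on locality-sensitive hashing (LSH) [2] and the random-hyperplane identity [3]. The bilinear hash of Liu et al. [4] has a similarly short analysis and avoids the lifting, but does not match the EH-Hash exponent. Multilinear hashing [5] follows the same pattern of proof. Aumüller et al. [6] treat hyperplane queries with distance-sensitive hashing, combining two filter families and using bivariate normal tail bounds. Their more involved method reaches smaller query exponents than ours.

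**Furthest-neighbor search.** The closest work to ours is that of Pagh, Silvestri, Sivertsen and Skala [7], who refine an algorithm of Indyk [8]. We take from them the sorted projection lists, the priority-queue traversal and the form of the counting argument. Their score is $u^Tx-u^Tw$. Huang, Lei and Tung [9] reduce hyperplane queries to furthest-neighbor search by a quadratic lifting. In fact, since $\|xx^T-ww^T\|_F^2=2-2(x^Tw)^2$, running [7] on lifted vectors already gives our exponent, at cost $d^2$ per projection. Our contribution is to observe that one absolute value in the score makes the lifting unnecessary.

**Gaussian estimates.** Passing to the sum and difference of two correlated normal variables is classical. Estimates for Gaussian wedges are also standard in the analysis of spherical filters; see [10] for a recent account. We prove the one estimate we need.

## 3 Approach

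Let $\mathcal D$ consist of $N\ge4$ unit vectors in $\mathbb R^d$. A query is a hyperplane through the origin with unit normal $w$. Write $\theta_x$ for the angle between $x$ and $w$. The distance used in [1] is $d_\theta(x,w)=(\theta_x-\pi/2)^2\in[0,\pi^2/4]$, so

$$\sin\theta_x=\cos\sqrt{d_\theta(x,w)}. \tag{1}$$

Thus we seek a point with large $\sin\theta_x$. As in [1], real arithmetic and Gaussian sampling have unit cost, and the query is independent of the index's randomness.

Sec. 3.1 states the theorem. Secs. 3.2 and 3.3 prove sub-linear search, and Sec. 3.4 compares the argument with the earlier one. Sec. 4 checks that the exponent is as good as required.

### 3.1 Background: The Hashing Guarantee

A Gaussian direction separates two vectors at angle $\theta$ with probability $\theta/\pi$ [3]. H-Hash collides when a first direction does not separate $x$ from $w$ and a second does. EH-Hash collides when a direction in $\mathbb R^{d^2}$ separates $xx^T$ from $ww^T$, which are unit vectors with inner product $\cos^2\theta_x$. In terms of $\alpha=\sqrt{d_\theta(x,w)}$, the collision probabilities are therefore

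$$p_H(\alpha)=\frac14-\frac{\alpha^2}{\pi^2},\qquad p_E(\alpha)=\frac1\pi\arccos(\sin^2\alpha).$$

These formulas are the content of Claims 3.2 and 3.3 of [1]. Here they serve only to specify the exponents we must reach.

**Theorem 3.1** (search guarantee of [1]). *Fix $r,\epsilon>0$ with $(1+\epsilon)r<\pi^2/4$. Let $p$ be either $p_H$ or $p_E$, and put*

$$\rho_p=\frac{\ln p(\sqrt r)}{\ln p(\sqrt{(1+\epsilon)r})}<1.$$

*There is a randomized index with query time $O(dN^{\rho_p})$, space $O(dN+N^{1+\rho_p})$ and preprocessing time $O(dN^{1+\rho_p})$ that has the following property. For each $w$ with $\min_{x\in\mathcal D}d_\theta(x,w)\le r$, it returns a point $\hat x$ with $d_\theta(\hat x,w)\le(1+\epsilon)r$ with probability at least $1/3$. For any $\delta\in(0,1/2]$, the probability becomes $1-\delta$ at $O(\log(1/\delta))$ times the cost.*

The implied constants may depend on $r$ and $\epsilon$. If $(1+\epsilon)r\ge\pi^2/4$, every point is a valid answer. The statement is slightly stronger than that of [1], where one exact EH-Hash evaluation already costs $d^2$.

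### 3.2 Scoring Points with One Projection

For $u\sim\mathcal N(0,I_d)$, define the **score** of a point $x$ as

$$s_u(x)=u^Tx-|u^Tw|=\min\{u^T(x-w),\;u^T(x+w)\}. \tag{2}$$

If $x=\pm w$, the score is never positive. For every other point, its upper tail is governed by $\sin\theta_x$.

**Claim 3.2.** *Let $x\ne\pm w$ and $t,h>0$, and put $\tau=t/\sin\theta_x$. Then*

$$\frac{h^2}{8}\,e^{-(\tau+h)^2/2}\;\le\;\Pr[s_u(x)\ge t]\;\le\;e^{-\tau^2/2}.$$

*Proof.* The vectors $x-w$ and $x+w$ are perpendicular, so the coordinates $g=(g_1,g_2)$ of $u$ along their directions form a standard planar Gaussian. By (2), the event $s_u(x)\ge t$ is the quadrant

$$g_1\ge\frac{t}{\|x-w\|},\qquad g_2\ge\frac{t}{\|x+w\|}.$$

Its nearest point to the origin is its corner, whose squared norm is

$$\frac{t^2}{2-2\cos\theta_x}+\frac{t^2}{2+2\cos\theta_x}=\tau^2.$$

Its probability is therefore at most $\Pr[\|g\|\ge\tau]=\int_\tau^\infty ze^{-z^2/2}\,dz=e^{-\tau^2/2}$. The quadrant also contains a quarter disc of radius $h$ centered at the corner. This has area $\pi h^2/4$, and the density on it is at least $e^{-(\tau+h)^2/2}/(2\pi)$. $\square$

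### 3.3 Searching the Sorted Lists

The index has one parameter $\rho\in(0,1)$. Set $L=\lceil72N^\rho\ln N\rceil$.

**Preprocessing.** Draw independent $u_1,\dots,u_L\sim\mathcal N(0,I_d)$. For each $j$, store a list of the points sorted by $u_j^Tx$, together with these values.

**Query.** Retrieve the $4L$ pairs $(j,x)$ with the largest scores $s_{u_j}(x)$. Among their points, return the one nearest to the hyperplane.

The term $|u_j^Tw|$ is constant within list $j$, so every list is already sorted by score, whatever the query. The top $4L$ pairs are therefore found by merging the lists with a heap. A query takes $O(L(d+\log N))$ time, preprocessing takes $O(NL(d+\log N))$ time, and the space is $O(dN+dL+NL)$.

**Claim 3.3.** *For each $w$, with probability at least $1/3$ the returned point satisfies*

$$\sin^2\theta_{\hat x}\;\ge\;\rho\,\max_{x\in\mathcal D}\sin^2\theta_x.$$

*Proof.* Let $x^*$ attain the maximum, which we may assume is positive. Call $x$ *bad* if $\sin^2\theta_x<\rho\sin^2\theta_{x^*}$. Put $\lambda=\sqrt{2\ln N}>1$, and call a pair *high* if its score is at least $t=\lambda\sqrt\rho\,\sin\theta_{x^*}$.

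For $x^*$ we have $\tau=\lambda\sqrt\rho$. Taking $h=1/\lambda$ gives $(\tau+h)^2/2\le\rho\ln N+3/2$. By Claim 3.2, each pair $(j,x^*)$ is high with probability at least

$$\frac{e^{-3/2}N^{-\rho}}{16\ln N}\ge\frac1L.$$

By independence, the probability that none of these $L$ pairs is high is at most $1/e$.

A bad point either equals $\pm w$ or has $\tau>\lambda$, so each of its pairs is high with probability at most $e^{-\lambda^2/2}=1/N$. The expected number of high pairs with a bad point is thus at most $L$. By Markov's inequality, there are $4L$ or more with probability at most $1/4$.

With probability at least $1-1/e-1/4>1/3$, neither failure occurs. Take a high pair $(j,x^*)$. If it is retrieved, we are done. If it is not, then all $4L$ retrieved pairs are high, so one of them has a point that is not bad. $\square$

Given $r$ and $\epsilon$, choose

$$\rho=\frac{\cos^2\sqrt{(1+\epsilon)r}}{\cos^2\sqrt r}<1. \tag{3}$$

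If some point has $d_\theta\le r$, then (1) and Claim 3.3 give $\sin^2\theta_{\hat x}\ge\cos^2\sqrt{(1+\epsilon)r}$ with probability at least $1/3$. This says exactly that $d_\theta(\hat x,w)\le(1+\epsilon)r$. Keeping the best answer from $m$ independent indexes reduces the failure probability to at most $(2/3)^m$. This proves sub-linear search for all $r$ and $\epsilon$.

### 3.4 Recap of the Argument

The final count is the one step shared with the hashing proofs [1, 4, 5]. Claim 3.2 replaces everything that precedes it there:

- Sensitivity to both $w$ and $-w$ comes from the minimum in (2). No paired hash, matrix embedding or angle identity is needed.
- The gap between good and bad points comes from the threshold $t$, which appears only in the analysis. There are no concatenated keys and no key length to tune.
- Each projection is computed exactly in $O(d)$ time. The sampling lemma of [1] and its additive error disappear, and one construction serves for both guarantees.

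## 4 Results

It remains to compare (3) with the exponents of [1]. This calculation plays no part in the correctness of the search.

**Claim 4.1.** *The exponent (3) satisfies $\rho<\rho_p$ for both $p=p_H$ and $p=p_E$.*

*Proof.* It suffices to show that $F(\alpha)=\cos^2\alpha\,\ln(1/p(\alpha))$ strictly decreases on $(0,\pi/2)$, since $F(\sqrt{(1+\epsilon)r})<F(\sqrt r)$ rearranges to the claim. We have

$$F'(\alpha)=\cos^2\alpha\,\bigl(-p'/p-2\tan\alpha\,\ln(1/p)\bigr).$$

Since $p\le1/2$, we have $2\ln(1/p)\ge\ln4>4/\pi$. So we need only $-p'/p\le(4/\pi)\tan\alpha$.

For $p_H$, we have $-p'/p=8\alpha/(\pi^2-4\alpha^2)\le\tan\alpha$, as this is the first of the positive terms in Euler's series $\tan\alpha=\sum_{k=1,3,5,\dots}8\alpha/(k^2\pi^2-4\alpha^2)$.

For $p_E$, put $\varphi=\pi p\in(0,\pi/2)$. Differentiating $\cos\varphi=\sin^2\alpha$ gives $-\varphi'\sin\varphi=2\tan\alpha\,(1-\cos\varphi)$. Hence

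$$-\frac{p'}{p}=\tan\alpha\cdot\frac{\tan(\varphi/2)}{\varphi/2}\le\frac4\pi\tan\alpha,$$

by convexity of the tangent on $[0,\pi/4]$. $\square$

*Proof of Theorem 3.1.* Sec. 3.3 gives the accuracy and the success probability. Since the inequality in Claim 4.1 is strict, $L\log N=O(N^\rho\log^2N)=O(N^{\rho_p})$. Substituting this into the costs in Sec. 3.3 gives the stated bounds. $\square$

**Size of the exponent.** For $\sqrt r=\pi/6$ and $\epsilon=3$, the H-Hash and EH-Hash exponents are about $0.76$ and $0.59$, while (3) equals $1/3$. In general,

$$\ln\frac1\rho=\int_r^{(1+\epsilon)r}\frac{\tan\sqrt z}{\sqrt z}\,dz\;\ge\;\epsilon r. \tag{4}$$

Our index therefore also meets the closed-form rate stated in Sec. 3.2 of [1]:

$$\rho\le\frac1{1+\epsilon r}\le\frac{1-\log(1-4r/\pi^2)}{1+\frac{\epsilon}{1+\pi^2/(4r)}\log4}.$$

The last inequality holds for natural or binary logarithms, because the numerator is at least $1$ and $4\log4<\pi^2$.

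**Unknown radius.** The integrand in (4) is increasing, so for fixed $\epsilon$ the ratio (3) decreases as $r$ grows. Claim 3.3 makes no reference to a radius. Hence an index built for $r$ answers any query, with the same success probability, to within distance $(1+\epsilon)\max\{r,\min_x d_\theta(x,w)\}$.

**Conclusions.** Both search guarantees of [1] follow from ranking sorted projections by $u^Tx-|u^Tw|$. The only geometry needed is that $x-w$ and $x+w$ are perpendicular.
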